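# Convex Decompositions of Mesh-Independent Width for Uniformly Convex Scalar Elliptic Energies

Claude

*Autonomous unpublished manuscript*

**Summary.** Partitioned BFGS updating requires an objective that is a sum of small convex functions, and convexity of the sum does not provide one. We consider discrete second order energies with one unknown per node, on quasi-uniform meshes of any dimension. In the discrete $H^1$ norm, the element Hessians are assumed bounded by $L$ and the assembled Hessian bounded below by $\mu>0$. The elements may be nonconvex. We prove that reweighting them and shifting quadratic terms gives a globally convex decomposition into patches $\exp(O(\sqrt{L/\mu}))$ cells wide, however fine the mesh. In dimension two or more the order of this exponent is optimal, and with two unknowns per node no mesh-independent bound exists. The decomposition is explicit when there are no terms of lower order. Otherwise some diagonal shifts are only shown to exist.

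*Subject Classifications:* AMS: 65K10, 90C53, 65N30.

## 1. Introduction

Griewank and Toint [12] proposed to minimize a sum $f=\sum f_i$ of functions of few variables by keeping one BFGS matrix for each term. Their method, and its global convergence theory [20, 11], rest on the convexity of every $f_i$. They singled out the absence of such a *convex decomposition* as the main question left open, and suggested that one might be produced by moving quadratic terms between the elements.

The classical answer is discouraging for discretized problems. Such shifts convexify every locally convex function with a given sparsity pattern only if the pattern can be factorized without fill-in [13] (see also [2]). On a $k\times k$ grid, enlarging the elements until this holds creates one with more than $k$ variables. Even then, convexity is obtained only near one point.

We show that this obstruction disappears for uniformly convex scalar elliptic problems. Patches of bounded size suffice, and the resulting functions are convex on the whole domain. We also determine how the patch size depends on the ellipticity ratio, and show that the result fails for systems.

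Related constructions occur in two other areas. Conti, Dolzmann, Kirchheim and Müller [7] use a discrete null Lagrangian to treat periodic lattice energies near rigid motions. In domain decomposition, local semi-definite matrices lying below a given matrix are constructed in [3], and exact local splittings are shown in [17] to be equivalent to local Gram representations. To our knowledge, no mesh-independent convex decomposition was known for nonlinear, nonperiodic energies with indefinite elements. The contrast between one and several unknowns parallels a familiar one in the calculus of variations [8]. The tools that we borrow are credited where they are used.

Section 2 states the assumptions and results. Section 3 constructs the decomposition, and Sect. 4 deals with terms of lower order. The two lower bounds are proved in Sect. 5. Section 6 returns to partitioned updating, and Sect. 7 lists some remaining questions.

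## 2. General Assumptions and Main Results

A mesh is a finite set $V$ of nodes covered by subsets $V_i$, the elements, together with a possibly empty set $\Gamma\subset V$ of fixed nodes. Two nodes are adjacent if they share an element. We assume that this graph is connected, and write $d$ for its distance and $B(v,r)$ for its closed balls. A function $u:V\to\mathbb R$ is *admissible* if it vanishes on $\Gamma$. Let $|\nabla u|(v)$ be the largest value of $|u_v-u_{v'}|$ over the neighbours $v'$ of $v$.

We assume the following for some $C_0\ge2$.

**(M1)** Each element has at most $C_0$ nodes, each node lies in at most $C_0$ elements, and $|B(v,2r)|\le C_0|B(v,r)|$ for all $v$ and $r>0$.

**(M2)** If $r\ge1$ and $\bar u$ is the mean of $u$ on $B(v,r)$, then
$$\operatorname*{mean}_{B(v,r)}|u-\bar u|\le C_0\,r\operatorname*{mean}_{B(v,C_0r)}|\nabla u| .$$
If $v\in\Gamma$ and $u$ is admissible, the same holds with $0$ in place of $\bar u$.

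**(M3)** For $1\le t\le r\le\operatorname{diam}V$, at most $C_0(t/r)|B(v,r)|$ nodes of $B(v,r)$ lie within distance $t$ of $\Gamma$.

These conditions hold, uniformly under refinement, for cubic grids and for quasi-uniform shape-regular triangulations of a connected Lipschitz polytope, with $\Gamma$ empty or equal to the boundary. There, (M2) is the Poincaré or Friedrichs inequality for the interpolant. In Sects. 2–4, $C$ and the constants in $O(\cdot)$ depend only on $C_0$, and $\nu=\log_2C_0$.

There is one variable $x_v$ for each $v\notin\Gamma$, and vectors of variables are identified with admissible functions. The vector $x$ ranges over a product $X$ of open intervals, which may be the whole space. The objective is $f=\sum_if_i$, where $f_i\in C^2(X)$ depends only on the variables in $V_i$. For a parameter $h\in[0,1]$, put
$$E_i(u)=\sum_{\{v,v'\}\subset V_i}(u_v-u_{v'})^2,\qquad M_i(u)=\sum_{v\in V_i}u_v^2,\qquad K_i=E_i+h^2M_i .$$
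A subscript $I$ denotes summation over $i\in I$, and no subscript denotes summation over all elements. Our assumption on $f$ is that, for some $0<\mu\le L$, all $x\in X$ and all admissible $u$,
$$|u^T\nabla^2f_i(x)u|\le LK_i(u),\qquad u^T\nabla^2f(x)u\ge\mu K(u).\tag{1}$$
We set $\kappa=L/\mu$.

Consider, for example, linear finite elements for $\int W(\xi,u,\nabla u)\,d\xi$, where $W$ has bounded second derivatives in $(u,\nabla u)$. After scaling $f$, the first inequality holds with $h$ the mesh size, and the second expresses uniform convexity in $H^1$. Thus $\kappa$ is an ellipticity ratio and, unlike the condition number of $\nabla^2f$, need not grow under refinement. Condition (1) also allows elements of negative stiffness. The case $h=0$ is that of element Hessians which ignore a common translation of their variables.

A *convex decomposition of width $R$* is a representation $f=\sum_jF_j$ in which each $F_j$ is convex on $X$ and depends only on the variables in a set of diameter at most $R$.

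**Theorem 1.** *Assume (M1)–(M3) and (1). There are sets $I_j$ of elements, weights $w_{ij}\ge0$, and quadratic forms $q_j$ in the variables of $S_j=\bigcup_{i\in I_j}V_i$, such that the functions*
$$F_j=\sum_{i\in I_j}w_{ij}f_i+q_j$$
*sum to $f$ and have the following properties.*

1. *Each $S_j$ has diameter at most $\exp(C\sqrt\kappa)$, and each element belongs to at most $C$ of the sets $I_j$.*
2. *For every $x\in X$, we have $\nabla^2F_j(x)\succeq(\mu/C)K_{I_j}$, and these two forms have the same nullspace.*
3. *If $h=0$, the weights and the $q_j$ depend only on the mesh, $\mu$ and $L$, and are given by (5) below with $d_{jv}=0$.*

The next two results concern the grid $\{1,\dots,k\}^D$, $D\ge2$, with the unit cubes as elements, $\Gamma=\emptyset$ and $h=0$. Their constants depend only on $D$.

**Theorem 2.** *There is $c>0$ with the following property. For every large $\kappa$ and all sufficiently large $k$, some quadratic satisfying (1) with $L/\mu\le\kappa$ has no convex decomposition of width less than $\exp(c\sqrt\kappa)$.*

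**Theorem 3.** *Let there be two variables per node, with $E_i$ summed over both components. There are $\kappa_0$ and $c>0$ such that, for all large $k$, some quadratic satisfying (1) with $L/\mu\le\kappa_0$ has no convex decomposition of width less than $ck$.*

## 3. Localizing a Nonnegative Quadratic Form

Define $P_i(x)[u]=u^T\nabla^2f_i(x)u-\mu K_i(u)$. Then
$$\sum_iP_i(x)[u]\ge0\quad\text{for all }x\in X\text{ and admissible }u.\tag{2}$$
Choose a node $o_i\in V_i$, in $\Gamma$ if possible. We can write
$$P_i(x)[u]=P_i^{(0)}(x)[u]+hu_{o_i}P_i^{(1)}(x)[u]+h^2u_{o_i}^2P_i^{(2)}(x).\tag{3}$$
Here $P_i^{(0)}$ is a linear combination of the squares $(u_v-u_{v'})^2$ with $v,v'\in V_i$, $P_i^{(1)}$ is a linear combination of the differences $u_v-u_{o_i}$, and $P_i^{(2)}$ is a scalar. All coefficients are $O(L)$ and depend only on the variables of $x$ in $V_i$.

To see this, expand $u$ on $V_i$ as $u_{o_i}\mathbf 1+\sum_v(u_v-u_{o_i})\mathbf 1_v$. Use $|P_i|\le2LK_i$ and $K_i(\mathbf 1)\le Ch^2$, and polarize the products of differences. Formula (3) extends $P_i$ to all functions $u$, with $|P_i|\le CLK_i$. The form $LK_i$ has a representation of the same kind.

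The weights come from a random partition of the type used in [6]. Given $r\ge1$, choose a maximal list of centres $z_j$ at mutual distances greater than $r$. Draw $s$ uniformly from $[r,2r]$, and put each node $v$ in the cell of the first centre with $d(v,z_j)\le s$.

If $1\le t\le r$ and $B(v,t)$ meets two cells, then $s$ is within $t$ of $d(v,z_j)$ for one of the at most $C$ centres in $B(v,3r)$. Hence, for all $t\ge1$,
$$\operatorname{Prob}\{B(v,t)\text{ meets two cells}\}\le Ct/r.\tag{4}$$
Let $w_j(v)$ be the probability that $v$ lies in cell $j$. These functions sum to one and are $C/r$-Lipschitz, and $w_j$ vanishes outside $B(z_j,2r)$.

Now let $N$ be an integer larger than a suitable constant, and put
$$\lambda=4^N,\qquad R=\lambda^{50}.$$
Take $r=R$ and $w_{ij}=w_j(o_i)$. Let $I_j$ consist of the elements meeting $B(z_j,15C_0R)$. The number $n_i$ of sets $I_j$ containing $i$ satisfies $1\le n_i\le C$ by (M1). Define
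$$F_j(x)=\sum_{i\in I_j}\Big\{w_{ij}f_i(x)+\frac\mu2\Big(\frac1{n_i}-w_{ij}\Big)K_i(x)\Big\}+\frac12\sum_{v\in S_j\setminus\Gamma}d_{jv}x_v^2\tag{5}$$
and
$$Q_j(x)=\sum_{i\in I_j}\Big\{w_{ij}P_i(x)+\frac{\mu}{2n_i}K_i\Big\}.$$
The Hessian form of $F_j$ is $Q_j(x)+\operatorname{diag}(d_j)+\sum_{i\in I_j}\mu K_i/(2n_i)$. It therefore suffices to find, for some $N\le C\sqrt\kappa$, shifts such that
$$\sum_jd_{jv}=0\ \text{ for all }v,\qquad Q_j(x)+\operatorname{diag}(d_j)\succeq0\ \text{ for all }j\text{ and }x\in X,\tag{6}$$
with $d_{jv}=0$ when $h=0$. The assertion on nullspaces then follows from (1) if $h=0$. If $h>0$, it follows because $K_{I_j}$ is definite in the variables of $S_j$.

Fix one patch, drop the index $j$, and put
$$\Omega=B(z,3R),\qquad P_w=\sum_iw(o_i)P_i,\qquad P_w^{(0)}=\sum_iw(o_i)P_i^{(0)}.$$
We write $\delta u=u_v-u_{v'}$ for adjacent nodes of $\Omega$, and $\sum_\delta$ for the sum over such pairs.

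Multiplying $u$ by $\sqrt w$ in (2) is not enough, because the resulting error may be as large as the energy of $u$. We shall first replace $u$ by functions of small amplitude with almost the same squared differences.

The first lemma uses Lipschitz truncation [1], and can be viewed as a quantitative form of the separation of oscillation from concentration in [10]. A slow rotation through the truncation levels makes the error quadratic in $1/N$, as in the IMS localization formula [19].

**Lemma 1.** *Let $u$ be admissible, with $e=(K_I(u)/|\Omega|)^{1/2}>0$. There are functions $a,b$ on $V$, vanishing on $\Gamma\cap\Omega$, such that $a$ is $\lambda e$-Lipschitz and*
$$\sum_\Omega\{(u-a)^2+b^2\}\le CR^2\lambda^{-2/\nu}K_I(u),\tag{7}$$
$$\sum_\delta\big|(\delta a)^2+(\delta b)^2-(\delta u)^2\big|\le CN^{-2}K_I(u),\tag{8}$$
$$e\sum_\delta|\delta(u-a)|\le C2^{-N}K_I(u).\tag{9}$$

*Proof.* For $v\in\Omega$, let $g_v$ be a large constant times the greatest mean of $|\nabla u|$ over the balls $B(v,r)$ with $1\le r\le12C_0R$. The maximal operator is bounded on $L^2$ in a doubling space [15, Chap. 2], so
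$$\sum_\Omega g^2\le Ce^2|\Omega|.\tag{10}$$
Summing (M2) over dyadic balls, as in [14], bounds the difference between $u_v$ and its mean on $B(v,r)$, $r\le12R$, by $Cr$ times this greatest mean. Comparing the means on $B(v',d(v,v'))$ and $B(v,2d(v,v'))$ then gives, for $v,v'\in\Omega$,
$$|u_v-u_{v'}|\le d(v,v')(g_v+g_{v'}),\qquad |u_v|\le d(v,v')g_v\ \text{ if }v'\in\Gamma.\tag{11}$$

For $k\ge N$, let $A_k=\{v\in\Omega:g_v\le2^ke\}\cup(\Gamma\cap\Omega)$. By (10), $|\Omega\setminus A_k|\le C4^{-k}|\Omega|$, so $A_k$ is not empty. By (11), the function
$$u_k(v)=\min_{v'\in A_k}\{u_{v'}+2^{k+1}e\,d(v,v')\}$$
agrees with $u$ on $A_k$. It is $2^{k+1}e$-Lipschitz.

Let $v\in\Omega\setminus A_k$ and $s=d(v,A_k)$. The set $\Omega\cap B(v,s-1)$ misses $A_k$. It contains a ball of radius $\lfloor(s-1)/2\rfloor$ centred on a shortest path from $v$ to $z$, and hence at least $C^{-1}(s/R)^\nu|\Omega|$ nodes. Thus $s\le CR4^{-k/\nu}$. Since (11) gives $|u-u_k|(v)\le4sg_v$, we obtain
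$$|u-u_k|\le CR\lambda^{-1/\nu}g\quad\text{on }\Omega.\tag{12}$$

Write $u=\sum_{l=0}^ND_l$, where
$$D_0=u_N,\qquad D_l=u_{N+l}-u_{N+l-1}\quad(0<l<N),\qquad D_N=u-u_{2N-1}.$$
With $\theta_l=\pi l/(2N)$, set
$$a=\sum_lD_l\cos\theta_l,\qquad b=\sum_lD_l\sin\theta_l .$$
Summation by parts shows that $a$ is a convex combination of the $u_k$, and $b$ a convex combination of the $u-u_k$, for $N\le k<2N$. This gives the values on $\Gamma\cap\Omega$, the Lipschitz bound and, by (10) and (12), the estimate (7).

Fix an adjacent pair and put $\hat g=g_v+g_{v'}$. We have $|\delta u|\le\hat g$, and $\delta(u-u_k)=0$ unless $2^ke<\hat g$. Hence $|\delta(u-a)|\le3\cdot2^{-N}\hat g^2/e$, which yields (9). Furthermore,
$$(\delta u)^2-(\delta a)^2-(\delta b)^2=\sum_{l,l'}\{1-\cos(\theta_l-\theta_{l'})\}\,\delta D_l\,\delta D_{l'} .$$
This vanishes if $\delta D_l=0$ for all $l\ge1$. Otherwise, let $m$ be the last index with $\delta D_m\ne0$. Then $2^{N+m-1}e<\hat g$, and so $|\delta D_l|\le8\cdot2^{l-m}\hat g$ for $l\le m$. The sum is bounded in modulus by
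$$CN^{-2}\hat g^2\sum_{l,l'\le m}(l-l')^22^{l+l'-2m}\le CN^{-2}\hat g^2 .$$
Now (10) gives (8). Q.E.D.

**Lemma 2.** *Let $h\le R^{-2}$. Suppose that $y$ vanishes on $\Gamma\cap\Omega$, that $\sum_\Omega y^2\le R^2\lambda^{-2/\nu}\Lambda$, and that $\sum_\delta(\delta y)^2\le\Lambda$. Then $P_w^{(0)}(x)[y]\ge-CLN^{-2}\Lambda$ for all $x\in X$.*

*Proof.* The function $\varphi=\max\{\sqrt w-N^{-2},0\}$ is $CN^2/R$-Lipschitz, and $|\varphi^2-w|\le2N^{-2}$. The product $\varphi y$ is admissible, and every element meeting its support lies in $\Omega$. For a pair in $V_i\subset\Omega$,
$$\delta(\varphi y)=\varphi(o_i)\,\delta y+O\big(N^2R^{-1}(|y_v|+|y_{v'}|)\big).$$
By the Schwarz inequality, $\sum_iP_i^{(0)}(x)[\varphi y]$ therefore differs from $P_w^{(0)}(x)[y]$ by at most
$$CL\big(N^{-2}+N^2\lambda^{-1/\nu}+N^4\lambda^{-2/\nu}\big)\Lambda\le CLN^{-2}\Lambda .$$
The other two terms of (3), evaluated at $\varphi y$ and summed over $i$, are $O(LhR\Lambda)=O(L\Lambda/R)$. It remains to apply (2) to $\varphi y$. Q.E.D.

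*Proof of Theorem 1 for $h=0$.* We may suppose that $K_I(u)>0$, since otherwise $Q(x)[u]=0$. Take $a,b$ from Lemma 1. In the manner of Nash [18], wind $a$ around a circle of radius $\varrho=\lambda^2e$:
$$y'=\varrho\sin(a/\varrho),\qquad y''=\varrho\{1-\cos(a/\varrho)\}.$$
These functions vanish on $\Gamma\cap\Omega$ and are bounded by $2\lambda^2e$. Since $|\delta a|\le\varrho/\lambda$,
$$(\delta y')^2+(\delta y'')^2=(\delta a)^2\{1+O(\lambda^{-2})\}.$$
Lemma 2 applies to $y'$, $y''$ and $b$ with $\Lambda=CK_I(u)$. Adding the three inequalities and using (8), we find
$$P_w(x)[u]\ge-CLN^{-2}K_I(u).\tag{13}$$
Thus (6) holds with $d_{jv}=0$ once $N$ is a large enough multiple of $\sqrt\kappa$. Q.E.D.

*Proof of Theorem 1 for $h>R^{-2}$.* Construct the weights and patches at scale $R^5$ instead of $R$. The matrix of $P_i$ has entries $O(L)$, and $|w(o_i)-\sqrt{w(v)w(v')}|\le CR^{-5}$ for $v,v'\in V_i$. Applying (2) to $\sqrt w\,u$ gives
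$$P_w(x)[u]\ge-CLR^{-5}M_I(u)\ge-CLR^{-1}K_I(u).$$
This implies (13), and we conclude as before. Q.E.D.

## 4. Terms of Lower Order

It remains to treat $0<h\le R^{-2}$. We may assume that $\operatorname{diam}V\ge2R$, since otherwise $f$ itself serves as the only patch.

The shifts will be obtained by separation. If they did not exist, there would be local test functions, attached to different points of $X$, with negative total energy. We shall assemble these into one random pair $(x,Y)$ that contradicts (2).

We first pass to Lipschitz test functions. For $u$ and $a$ as in Lemma 1,
$$h|a|\le Ce\ \text{ on }\Omega,\qquad P_w(x)[u]\ge P_w(x)[a]-CLN^{-2}K_I(u).\tag{14}$$
The first inequality holds because $ha$ has mean square at most $Ce^2$ on $\Omega$, by (7), and oscillation at most $6hR\lambda e$ there. For the second, the principal parts are handled by (8) and by Lemma 2 applied to $b$. The remaining terms of (3) differ by
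$$h(u-a)_{o_i}P_i^{(1)}[u]+ha_{o_i}P_i^{(1)}[u-a]+h^2(u^2-a^2)_{o_i}P_i^{(2)}.$$
By (7) and (9), the weighted sum of these differences is at most $CL(hR+2^{-N})K_I(u)$ in modulus.

The next lemma joins random pairs across the cells of a partition. It will be used at two different scales.

**Lemma 3.** *Let $1\le t\le r$, and let $z_j,w_j$ belong to the partition at scale $r$. Let $\sigma$ be a function on $V$, and let $(x^j,Y^j)$ be bounded random pairs in $X\times\mathbb R^V$, independent of the partition. There is a random pair $(x,Y)$ in $X\times\mathbb R^V$ such that $Y_v$ lies between $\sigma_v$ and $Y_v^j$ on cell $j$ and, for every $i$,*
$$\Big|\mathbb EP_i(x)[Y]-\sum_jw_j(o_i)\,\mathbb EP_i(x^j)[Y^j]\Big|\le CL\frac tr\sum_{j:\,d(o_i,z_j)\le2r}\mathbb E\big\{K_i(\sigma)+K_i(Y^j)+t^{-2}M_i(Y^j-\sigma)\big\}.$$
*The same estimate holds with $LK_i$ in place of $P_i$.*

*Proof.* Let $\Delta_v\in[1,\infty]$ be the distance from $v$ to the complement of its cell, and put $\eta_v=\min\{1,(\Delta_v-1)/t\}$. This function is $1/t$-Lipschitz and vanishes at nodes adjacent to another cell. On cell $j$, set
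$$x=x^j,\qquad Y=\sigma+\eta(Y^j-\sigma).$$
Then $x\in X$, because $X$ is a product.

If $o_i$ lies in cell $j$, the formula for $Y$ is valid on all of $V_i$. Hence $K_i(Y)$ is at most $C$ times the expression in braces. If moreover $B(o_i,t+2)$ lies in that cell, then $(x,Y)=(x^j,Y^j)$ on $V_i$. By (4), this fails with probability at most $Ct/r$, and the estimate follows by independence. Q.E.D.

We now realize a family of Lipschitz test functions, each with its own point of $X$, by a single scalar function. This is a discrete counterpart of lamination in scalar relaxation theory [8].

**Lemma 4.** *Let $(x^\alpha,a^\alpha,e_\alpha)$, $\alpha\ge1$, be a finite family with $x^\alpha\in X$ and $e_\alpha>0$, and put $\bar e^2=\sum e_\alpha^2$. Suppose that $a^\alpha$ is $\lambda e_\alpha$-Lipschitz, vanishes on $\Gamma\cap\Omega$, and satisfies $h|a^\alpha|\le Ce_\alpha$ on $\Omega$. Then there is a bounded random pair $(x,Y)$, with $x\in X$ and $Y$ admissible, such that*
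$$\mathbb E\Big(Y-\Big\{\sum_\alpha(a^\alpha)^2\Big\}^{1/2}\Big)^2\le C\lambda^{88}\bar e^2\quad\text{on }B(z,2R+1),\tag{15}$$
$$\sum_{i:\,o_i\in B(z,2R)}\Big|\mathbb EP_i(x)[Y]-\sum_\alpha P_i(x^\alpha)[a^\alpha]\Big|\le CL\lambda^{-1}\bar e^2|\Omega|.\tag{16}$$
*Estimate (16) also holds with $LK_i$ in place of $P_i$.*

*Proof.* By homogeneity, take $\bar e=1$. Put
$$k=\lambda^{12},\qquad\tau=\lambda^{37},\qquad\ell=\lambda^{39},\qquad T=\lambda^{43}.$$
Add the constant function $a^0=T$ to the family, with any $x^0\in X$. Its contribution to $P_i$ is $O(Lh^2T^2)=O(L/\lambda)$. Let $A=(a^\alpha)_{\alpha\ge0}$ and let $\sigma=|A|$ be its Euclidean length. Both are $\lambda$-Lipschitz, $\sigma\ge T$, and $h\sigma\le C$ on $\Omega$.

*Construction near one point.* Let $z'$ be a centre of the partition at scale $\ell$, and put $\omega=A(z')/\sigma(z')$. Increase the modulus of each $\omega_\alpha$, $\alpha\ge1$, by $\lambda^{-3}e_\alpha$, and normalize. The resulting unit vector $\gamma$ satisfies
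$$|\gamma-\omega|\le2\lambda^{-3},\qquad\gamma_0>0,\qquad|\gamma_\alpha|\ge\lambda^{-3}e_\alpha/2\quad(\alpha\ge1).$$
The functions $\zeta^\alpha=\{a^\alpha-a^\alpha(z')\}/\gamma_\alpha$ are therefore $2\lambda^4$-Lipschitz. Since
$$0\le\sigma-\sigma(z')-\omega^T(A-A(z'))\le|A-A(z')|^2/(2T),$$
we have, on $B(z',2\ell+1)$,
$$\sum_\alpha\gamma_\alpha^2\zeta^\alpha=\gamma^T(A-A(z'))=\sigma-\sigma(z')+O(\tau).\tag{17}$$

Draw, all independently, indices $\alpha_1,\dots,\alpha_k$ with law $(\gamma_\alpha^2)$, phases $\xi_1,\dots,\xi_k$ uniform in $[0,\tau)$, and a level $m$ uniform in $\{1,\dots,k\}$. Define
$$y_v=\min\Big\{s:\ \sum_{l=1}^k\big\lfloor(s-\zeta_v^{\alpha_l}-\xi_l)/\tau\big\rfloor\ge m\Big\},\qquad Y'=\sigma(z')+y.\tag{18}$$
The value $y_v$ is monotone in the $\zeta_v^{\alpha_l}$ and commutes with their common translation, so $y$ is $2\lambda^4$-Lipschitz. It lies within $3\tau$ of the sample mean $k^{-1}\sum_l\zeta_v^{\alpha_l}$. On $B(z',2\ell+1)$, the variance of that mean is at most $C\lambda^8\ell^2/k=C\tau^2$. On this ball, (17) thus gives
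$$\mathbb E(Y'-\sigma)^2\le C\tau^2,\qquad|y|\le C\lambda^{43}.\tag{19}$$

Almost surely, exactly one term $l(v)$ of the sum in (18) jumps at $s=y_v$. Put $\alpha(v)=\alpha_{l(v)}$ and $x'_v=x_v^{\alpha(v)}$. Any $k$ consecutive jumps of the sum involve each term once. As $m$ is uniform, $l(v)$ is uniform given the indices and phases. Hence $\alpha(v)$ has law $(\gamma_\alpha^2)$.

*Energy of one element.* Let $z'\in\Omega$ and $d(o_i,z')\le2\ell$. Except with probability $Ck^2\lambda^4/\tau=C\lambda^{-9}$, the $k$ numbers $\zeta_{o_i}^{\alpha_l}+\xi_l$ are more than $4\lambda^4$ apart modulo $\tau$. The jumps then keep their order throughout $V_i$. With $\alpha=\alpha(o_i)$, it follows that $x'=x^\alpha$ and $y-\zeta^\alpha$ is constant on $V_i$. By (3), (19) and $h\le\lambda^{-100}$, the value $P_i(x')[Y']$ is then within $CL/\lambda$ of
$$Z=\gamma_\alpha^{-2}P_i^{(0)}(x^\alpha)[a^\alpha]+h\sigma(z')\gamma_\alpha^{-1}P_i^{(1)}(x^\alpha)[a^\alpha]+h^2\sigma(z')^2P_i^{(2)}(x^\alpha).$$
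Both quantities are always $O(L\lambda^8)$, so their expectations differ by $O(L/\lambda)$.

Now $\mathbb EZ$ is the expression (3) for $\sum_\alpha P_i(x^\alpha)[a^\alpha]$, with the vector $hA(o_i)$ replaced by $h\sigma(z')\gamma$. These two vectors have length $O(1)$ and differ by $O(\lambda^{-3})$. The vector of the $P_i^{(1)}(x^\alpha)[a^\alpha]$ has length $O(L\lambda)$. Consequently
$$\mathbb EP_i(x')[Y']=\sum_\alpha P_i(x^\alpha)[a^\alpha]+O(L/\lambda).\tag{20}$$
The same argument applies to $LK_i$. In particular, $\mathbb EK_i(Y')\le C\lambda^2$.

*Assembly.* Join the pairs $(x',Y')$ by Lemma 3, with $r=\ell$, $t=\tau/\lambda$ and the present $\sigma$. For $o_i\in B(z,2R)$, the braces in that lemma have expectation $O(\lambda^2)$, while $t/r=\lambda^{-3}$. The joined pair $(x,Y)$ therefore satisfies (20) for these elements, for both $P_i$ and $LK_i$. It also satisfies $\mathbb E(Y-\sigma)^2\le C\tau^2$ on $B(z,2R+1)$.

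Finally, if $\Gamma\ne\emptyset$, multiply $Y$ by $\min\{1,d(\cdot,\Gamma)/T\}$ to make it admissible. By (M3), this affects at most $C(T/R)|\Omega|=C\lambda^{-7}|\Omega|$ of the elements in (16). On those elements $\sigma\le C\lambda T$, because the $a^\alpha$ with $\alpha\ge1$ vanish on $\Gamma\cap\Omega$. Their expected energy $K_i$ thus remains $O(\lambda^2)$, which proves (16). The same bounds give (15), since $\lambda T=\lambda^{44}$. Q.E.D.

*Proof of Theorem 1 for $0<h\le R^{-2}$.* Suppose that each patch $j$ is given a finite family $\mathcal A_j$ of pairs $(x^\alpha,u^\alpha)$, with $x^\alpha\in X$ and $u^\alpha$ admissible and nonzero on $S_j$. Suppose also that one admissible function $\rho\ge0$ satisfies
$$\sum_{\alpha\in\mathcal A_j}(u^\alpha)^2=\rho^2\quad\text{on }S_j,\text{ for every }j.\tag{21}$$
We claim that
$$\sum_j\sum_{\alpha\in\mathcal A_j}Q_j(x^\alpha)[u^\alpha]\ge0.\tag{22}$$

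Put $\mathcal E=\sum_j\sum_{\alpha\in\mathcal A_j}K_{I_j}(u^\alpha)$. Lemma 1 gives a function $a^\alpha$ and a scale $e_\alpha$ for each $u^\alpha$. Lemma 4 then gives a pair $(x^j,Y^j)$ for each patch. For an empty family, take $Y^j=0$ and any $x^j$. Join these pairs by Lemma 3, with $r=R$, $t=R\lambda^{-1/\nu}$ and $\sigma=\rho$. The resulting $Y$ is admissible.

The expected braces in Lemma 3, summed over $i$ and $j$, total at most $C\mathcal E$:

- for $K_i(\rho)$, by (21) and the triangle inequality;
- for $K_i(Y^j)$, by (16) for $LK_i$, together with (8) and the first part of (14);
- for $t^{-2}M_i(Y^j-\rho)$, by (7), (15), (21) and $t\ge\lambda^{49}$.

Using (2), Lemma 3 and (16), and then (14), we obtain
$$\begin{aligned}0\le\mathbb E\sum_iP_i(x)[Y]&\le\sum_j\sum_{\alpha\in\mathcal A_j}P_{w_j}(x^\alpha)[a^\alpha]+CL\lambda^{-1/\nu}\mathcal E\\&\le\sum_j\sum_{\alpha\in\mathcal A_j}P_{w_j}(x^\alpha)[u^\alpha]+CLN^{-2}\mathcal E.\end{aligned}$$
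This proves (22) when $N$ is a large enough multiple of $\sqrt\kappa$.

Consider now two convex sets in $\mathbb R\times\prod_j\mathbb R^{S_j\setminus\Gamma}$. The first is the convex cone generated by the vectors with first entry $Q_j(x)[u]$, with block $j$ equal to $(u_v^2)$, and with all other blocks zero. The second consists of the vectors with negative first entry whose blocks are restrictions of one function on $V\setminus\Gamma$.

By (22), these sets are disjoint. Both are invariant under positive scaling, so some nonzero linear functional $(\theta,(d_{jv}))$ is nonnegative on the first and nonpositive on the second. The latter property gives $\theta\ge0$ and $\sum_jd_{jv}=0$. If $\theta$ were zero, the former would give $d_{jv}\ge0$, and the functional would vanish. We may therefore take $\theta=1$, which is (6). Q.E.D.

## 5. Two Limiting Examples

If a quadratic has a convex decomposition, we may mollify its terms and take their Hessians at one point. Its Hessian form $Q$ is then a sum of semi-definite forms $Q_j$ with the same supports. In both examples $Q$ vanishes on constants, so each $Q_j$ has the constants in its nullspace.

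It is enough to treat $D=2$. For $D>2$, place the planar form on each slice spanned by the first two coordinates, and add the squared differences along the edges in the other directions. This changes $L/\mu$ by at most a factor depending on $D$. Restricting a decomposition to functions of the first two coordinates gives a planar one of no greater width.

In this section, $C$ denotes an absolute constant, and the origin is moved to a central node of the grid.

*Proof of Theorem 2.* We insert one negative spring at the centre of the checkerboard studied by Kellogg [16]. Let $p=(1,1)$, $q=(0,0)$ and $\|v\|=|v-(\frac12,\frac12)|_\infty$. Let $E^*$ be the sum of the $E_i$ over the squares contained in one of the quadrants $\{v_1,v_2\ge1\}$ and $\{v_1,v_2\le0\}$. We claim that, for an absolute constant $C_1\ge1$, every integer $N\ge1$ and $k\ge2^{N+4}$,
$$(u_p-u_q)^2\le C_1\{NE^*(u)+E(u)/N\}.\tag{23}$$

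Let $m_l^+$ be the mean of $u$ on $[2^l,2^{l+1})^2$, and $m_l^-$ its mean on the image of this square under $v\mapsto p-v$. Thus $m_0^+=u_p$ and $m_0^-=u_q$. Apply the Poincaré inequality, which is scale invariant in the plane, on the ring $2^l-1<\|v\|<2^{l+2}$ and on its intersections with the two quadrants. It bounds $(m_l^+-m_l^-)^2$ by $C$ times the part of $E(u)$ in the ring, and $(m_{l+1}^\pm-m_l^\pm)^2$ by $C$ times the part of $E^*(u)$ there.

The rings have bounded overlap. Hence $(m_l^+-m_l^-)^2\le CE(u)/N$ for some $l<N$, while $(m_l^\pm-m_0^\pm)^2\le CNE^*(u)$ by the Schwarz inequality. This proves (23).

It follows that
$$Q(u)=2E(u)+N^2E^*(u)-(N/C_1)(u_p-u_q)^2$$
is the Hessian form of a quadratic satisfying (1) with $\mu=1$ and $L=N^2+2$.

Suppose that $Q=\sum Q_j$ has width $R\ge1$. Since $Q_j$ annihilates constants,
$$Q_j(u)=\sum_{\{v,v'\}}c_{vv'}^j(u_v-u_{v'})^2.$$
Semi-definiteness gives $\sum_j|c_{vv'}^j|\le\frac12(Q_{vv}+Q_{v'v'})\le CN^2$.

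Put $r=2N^2R^5$, and let $Q'$ be the sum of those $Q_j$ whose support meets $\{\|v\|\le r\}$. We evaluate $Q'$ at $u_v=\Theta(v-(\frac12,\frac12))$, where $\Theta$ is a fixed function that is homogeneous of degree zero, smooth off the origin, equal to $1$ on the first quadrant and to $-1$ on the third.

Pairs with a node in $\{\|v\|\le r\}$ have the same coefficient in $Q'$ as in $Q$. As $E^*(u)=0$ and $|\nabla u|(v)\le C/\|v\|$, they contribute at most $C\log r-4N/C_1$.

The other pairs in $Q'$ lie in the ring $r<\|v\|\le r+R$ and have length at most $R$. There are at most $CrR^3$ of them, and each contributes at most $CN^2(R/r)^2$. Their total is at most $C$.

Since $Q'(u)\ge0$, we conclude that $N\le C\log(2N^2R^5)$. Thus $R\ge e^{cN}$ for large $N$. Taking $N=\lfloor\sqrt{\kappa-2}\rfloor$ completes the proof. Q.E.D.

*Proof of Theorem 3.* We add to the Dirichlet form a Jacobian with a slowly varying coefficient. The coercivity of such forms is known in the continuous setting [21, 4].

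For $u:V\to\mathbb R^2$, let
$$J_r(u)=\tfrac12\sum\det(u_v,u_{v'}),$$
summed over the $8r$ positively oriented boundary edges of $[-r,r]^2$. This is the signed area enclosed by the image of the boundary. It is the sum of the corresponding areas for the unit squares inside, each of which is at most $2E_i$ in modulus. It is also translation invariant, so
$$|J_r(u)|\le\tfrac12\Big(\sum|u_v-u_{v'}|\Big)^2\le4r\sum|u_v-u_{v'}|^2.$$

Let $A\ge3$ be a constant to be chosen, and put $k'=\lfloor(k-1)/2\rfloor$ and $s=\lfloor k'/A\rfloor$. For $k$ so large that $s\ge1$, define
$$Q=E+\frac18\sum_{r=s}^{k'}\frac{J_r}r,\qquad H=\sum_{r=s}^{k'}\frac1r .$$
The boundaries are disjoint, so $E/2\preceq Q\preceq3E/2$. Moreover, $\log A\le H\le1+\log2A$. Thus (1) holds with $\mu=1/2$ and $L=1+H/4$, which is bounded independently of $k$.

Suppose that $Q=\sum Q_j$ has width at most $s$, and let $\beta_j$ be the bilinear form of $Q_j$. For $l=1,2$, put $t_l(v)=\max\{-s,\min\{v_l,s\}\}$, and define
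$$\Delta_j=\beta_j\big((t_1,0),(0,t_2)\big)-\beta_j\big((t_2,0),(0,t_1)\big).$$
For $r\ge s$ we have $J_r(t_1,t_2)=-J_r(t_2,t_1)=4s^2$. Therefore
$$\sum_j\Delta_j=Hs^2/2.\tag{24}$$

On the other hand, $\Delta_j=0$ if either $t_1$ or $t_2$ is constant on the support of $Q_j$. All other supports lie in $[-2s,2s]^2$. For these we may replace $t_l$ by $\chi t_l$, where $\chi$ is a $1/s$-Lipschitz cutoff equal to one on that square and to zero outside $[-3s,3s]^2$. By semi-definiteness,
$$\sum_j|\Delta_j|\le\frac12\sum_{l=1}^2\{Q(\chi t_l,0)+Q(0,\chi t_l)\}\le Cs^2,$$
because $J_r$ vanishes when one component is zero. This contradicts (24) if $A$ is a large enough absolute constant. Q.E.D.

## 6. Algorithmic Considerations

The patch functions of Theorem 1 are convex, and their Hessians have known constant nullspaces $\mathcal N_j=\ker K_{I_j}$. These are the standing assumptions of [12]. Once the weights and shifts are fixed, one evaluation of each original element gradient gives all the $\nabla F_j$. By (M1), dense matrices for all patches occupy at most $\exp(C\sqrt\kappa)|V|$ locations.

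Start from semi-definite matrices $B_j$ with nullspaces $\mathcal N_j$. At each iteration, search along $-(\sum_jB_j)^{-1}\nabla f(x)$ for a step $s$ satisfying the Wolfe conditions with $0<c_1<\frac12$ and $c_1<c_2<1$, accepting the unit step whenever it satisfies them. Then, for each $j$ with $s\notin\mathcal N_j$, set
$$B_j^+=B_j-\frac{B_jss^TB_j}{s^TB_js}+\frac{y_jy_j^T}{y_j^Ts},\qquad y_j=\nabla F_j(x+s)-\nabla F_j(x).$$

**Corollary.** *In Theorem 1, let $X$ be the whole space, let $h>0$ or $\Gamma\ne\emptyset$, and let the $\nabla^2f_i$ be locally Lipschitz. From any starting point, this iteration either terminates at the minimizer $x^*$ of $f$ or converges to it Q-superlinearly.*

*Proof.* Given the decomposition, the argument is the known one [5, 11], which we include for completeness. Let $s_j$ be the projection of $s$ on $\mathcal N_j^\perp$. On that space, $F_j$ is uniformly convex with bounded Hessian, and $B_j$ undergoes ordinary BFGS updates.

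Theorem 2.1 of [5] states that, for such updates and any $p<1$, there is $\beta>0$ such that
$$s_j^TB_js_j\ge\beta|s_j|^2,\qquad|B_js_j|\le|s_j|/\beta$$
in at least a fraction $p$ of every initial segment of the updates. With $J$ patches, take $p=1-1/(2J)$. In at least half of every initial segment of iterations, the inequalities then hold for all $j$.

Since $\bigcap_j\mathcal N_j=\{0\}$, the angle between $s$ and $-\nabla f$ is bounded away from a right angle in those iterations. The Wolfe conditions and uniform convexity give R-linear convergence.

It follows that the ratios $|y_j-\nabla^2F_j(x^*)s_j|/|s_j|$ are summable over the updates. Under this condition, Theorem 3.2 of [5] gives $|(B_j-\nabla^2F_j(x^*))s_j|=o(|s_j|)$. Summing over $j$ yields the Dennis–Moré condition. The unit step is therefore eventually accepted, and the convergence is Q-superlinear [9, Theorem 6.4]. Q.E.D.

## 7. Concluding Remarks and Perspectives

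For scalar problems satisfying (1), nonconvex elements can always be recombined into convex patches whose size does not grow under mesh refinement. In dimension two or more, the logarithm of the width needed in the worst case is of order exactly $\sqrt\kappa$. For systems, even a form within a factor of two of the Laplacian may require a patch spanning a fixed fraction of the domain.

These are structural results. Our constants are very large, and no claim is made about practical efficiency. Three questions seem natural.

1. Under what regularity of the coefficients does a width polynomial in $\kappa$ suffice? Theorem 2 uses a defect at the scale of a single cell.
2. Can the shifts in (6), which Sect. 4 obtains by separation, be computed cheaply or learned during the minimization?
3. Which classes of systems, in nonlinear elasticity for instance, avoid the obstruction of Theorem 3?
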